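# The Price of Efficient Action Elimination in Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPAR2 algorithm of Balsubramani, Karnin, Schapire and Zoghi (2016) discards actions once it has certified that they lie outside the support of the von Neumann winner. Its authors describe an ideal elimination rule, set it aside as intractable, and use a conservative test instead. We determine what efficient elimination must cost in the worst case.

The task is to keep the support, with high probability, while discarding every action that stays outside it under all entrywise perturbations smaller than $r$. With $K$ actions and unlimited computation, this takes $\tilde\Theta(K^2/r^2)$ duels. In polynomial time, $\tilde O(K^2/r^4)$ duels suffice. Our main result is that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time procedure saves a polynomial factor on the second bound, in any regime $r\approx K^{-\beta}$ with fixed rational $\beta>0$. The extra duels need not cost extra regret: our efficient procedure has regret $\tilde O(K^2/r^2)$, which is optimal for this task up to logarithms even with unlimited computation.

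**Keywords:** dueling bandits, action elimination, computational-statistical gaps.

## 1. Introduction

A learner that compares rankers or advertisements would like to retire the useless ones. With scalar rewards this is easy: an action can be dropped when its confidence interval lies below that of another. With pairwise preferences there may be no best action. The benchmark is then a distribution over actions, the *von Neumann winner* (Dudík et al., 2015), and whether an action belongs to its support depends on the whole preference matrix.

Balsubramani et al. (2016) made elimination the basis of an instance-dependent regret bound. They observed that an action can be discarded as soon as no matrix in the confidence region has a winner that uses it. We call this the *ideal rule*. They regarded it as computationally intractable, without proving so. Their algorithm, SPAR2, waits instead for a condition guaranteeing that all matrices in the region have the *same* support. A near-tie among good actions can therefore postpone the removal of a clearly bad one for arbitrarily long.

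How close can an efficient procedure come to the ideal rule? Hardness of the exact rule would not answer this question. Confidence intervals are only meaningful up to constant factors, and a learner is free to replace computation with more data, or to avoid confidence regions altogether.

We measure how clearly an action is useless by the size $r$ of the smallest perturbation that brings it into the support. The worst-case costs of discarding all actions at distance at least $r$ are as follows, with logarithms omitted.

| | Duels | Regret |
|---|---|---|
| Unlimited computation | $K^2/r^2$ | $K^2/r^2$ |
| Polynomial time | $K^2/r^4$ | $K^2/r^2$ |

The entry $K^2/r^4$ is our main result. Its lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$, takes $r$ to be an inverse power of $K$, and excludes every polynomial improvement. It covers arbitrary adaptive sampling. The other three entries are unconditional, for $r\le1/4$.

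Sparsity of the winner gives only limited relief. If the support is promised to have size at most $s$, enumerating the roughly $K^s$ possible supports recovers the rate $K^2/r^2$. Under the randomized Exponential Time Hypothesis (ETH), time $f(s)K^{o(s)}$ does not suffice for any polynomial improvement on $K^2/r^4$.

Our lower bounds concern learners that certify their eliminations. They do not restrict learners that only minimize regret.

## 2. Dueling Bandits and Action Elimination

Let $\mathcal P_K$ be the set of skew-symmetric $K\times K$ matrices with entries in $[-1,1]$, where $K\ge2$. An unknown $P\in\mathcal P_K$ governs the duels. In round $t$ the learner chooses a pair $(i(t),j(t))$ and sees an independent outcome in $\{-1,1\}$ with mean $P_{i(t),j(t)}$. Its regret is

$$\max_{k\in[K]}\sum_t\frac{P_{k,i(t)}+P_{k,j(t)}}2 .$$

A *von Neumann winner*, or simply a winner, is a probability vector $w$ with $Pw\le0$. Since $w^\top Pw=0$, a winner has $(Pw)_i=0$ on its support. A *Condorcet winner* is an action $i$ with $P_{ij}>0$ for all $j\neq i$. We write $\|\cdot\|$ for the largest absolute entry of a matrix.

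**Definition 1** *The* elimination radius *of action $k$ is*

$$r_k(P)=\inf\{\|R-P\| : R\in\mathcal P_K\text{ has a winner }w\text{ with }w_k>0\}.$$

The radius is the threshold on the half-width of a cube around $P$ below which the ideal rule discards $k$. It is 1-Lipschitz in $P$. When the winner is unique, Lemma 9 of Balsubramani et al. (2016) gives a positive lower bound on the radius of every action outside the support.

**Definition 2** *An* $(r,\delta)$-eliminator with budget $T$ *is an algorithm that never plays more than $T$ duels and returns a set $\mathcal E\subseteq[K]$. On every $P$ with a unique winner, each of the following must hold with probability at least $1-\delta$.*

- Safety: *$\mathcal E$ is disjoint from the support of the winner.*
- Progress: *$\mathcal E$ contains every $k$ with $r_k(P)\ge r$.*

Safety cannot be dispensed with if the learner must keep sublinear regret indefinitely. By compactness, permanently removing an action used by the unique winner causes linear regret.

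Call $P$ *$r$-separated* if its winner is unique and every action outside the support has radius at least $r$. On such a matrix, the task is to discard exactly the complement of the support.

Throughout, $1/r$ is an integer and $\delta\le1/10$. Randomized algorithms may sample from explicitly given rational distributions. Implementing this with fair coins changes probabilities by an exponentially small amount.

## 3. The Algorithm and Its Optimality

Our eliminator uses one linear program to choose duels and another to discard actions. Set

$$\epsilon=r/33,\qquad \Lambda=\lceil c_0\ln(K/(r\delta))\rceil,\qquad M=16K^2\Lambda/\epsilon^4,$$

where $c_0$ is a sufficiently large absolute constant. Let $N_{ij}$ count the duels so far between $i$ and $j$, in either order, and let $Q$ be the skew-symmetric matrix of average outcomes. Define

$$B_{ij}=\frac1{\lfloor\sqrt{N_{ij}/\Lambda}\rfloor}\ \ (i\ne j),\qquad B_{ii}=0,\qquad C_{ij}=B_{ij}+\epsilon^2,$$

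and put $L=Q-C$ and $U=Q+C$. For a distribution $\pi$ on ordered pairs, let $\bar\pi$ be the average of its two marginals, and let $\langle\pi,C\rangle=\sum_{i,j}\pi_{ij}C_{ij}$.

**Algorithm 1**

1. Play each pair of distinct actions $\Lambda/\epsilon^2$ times.
2. Repeat the following at most $M$ times. Solve
$$\text{maximize }\langle\pi,C\rangle\quad\text{subject to}\quad U\bar\pi\le2\langle\pi,C\rangle\mathbf 1. \tag{1}$$
If the value is at most $2\epsilon^2$, go to Step 3. Otherwise play a pair drawn from an optimal $\pi$ and update the matrices.
3. Return the set $\mathcal E$ of actions $k$ for which no probability vector $w$ satisfies
$$Lw\le0,\qquad (Uw)_k\ge0. \tag{2}$$

**Theorem 3** *Algorithm 1 has budget $O(K^2\Lambda/r^4)$ and runs in time polynomial in $K$, $1/r$ and $\ln(1/\delta)$. For every $P\in\mathcal P_K$, with probability at least $1-\delta$, it keeps the support of every winner, discards every $k$ with $r_k(P)\ge r$, and has regret $O(K^2\Lambda/r^2)$ at all times during its run.*

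The main theorem shows that both exponents in this budget are optimal.

**Theorem 4** *Fix a rational $\beta>0$ and any $\gamma>0$, and put $r=1/\lceil K^\beta\rceil$. Suppose that a randomized algorithm is, for every $K$, an $(r,1/10)$-eliminator with budget $O(K^{2-\gamma}/r^4)$.*

*(a) If it runs in time polynomial in $K$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true if progress is required only on matrices with a Condorcet winner, or only on $r$-separated matrices. Safety is still required on all matrices with a unique winner.*

*(b) Suppose instead that it also receives an integer $s$, and that safety and progress are required only when the unique winner has support size at most $s$. If it runs in time $f(s)K^{o(s)}$ for a computable $f$, with the constant in its budget independent of $s$, then randomized ETH fails.*

Taking $\beta$ large in (a) rules out polynomial-time eliminators with budget $O(K^a r^{-4+\kappa})$, for all constants $a$ and $\kappa>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The obstacle is computational, as the next theorem shows.

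**Theorem 5** *(a) There is an $(r,\delta)$-eliminator with budget $O(K^2\ln(K/\delta)/r^2)$ and running time $2^K\operatorname{poly}(K,1/r,\ln(1/\delta))$. If the winner is promised to have support size at most $s$, the factor $2^K$ can be replaced by $K^s$.*

*(b) Let $K\ge4$ and $r\le1/4$. Every $(r,\delta)$-eliminator has expected regret, and hence expected number of duels, at least $K^2\ln(1/\delta)/(300r^2)$ on some matrix with a Condorcet winner.*

The regret bound in Theorem 3 also holds in expectation if $\delta$ is made smaller than the reciprocal of the budget. It is therefore optimal up to a logarithmic factor.

## 4. Our Techniques

This section explains the ideas informally. The proofs are in §5.

### 4.1. An Initial Idea

An action has a small radius when it nearly ties with an approximate winner $w$, and every action *used* by $w$ also nearly ties with $w$. The last requirement is not convex. Dropping it gives the linear test (2).

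The relaxation loses a square root. A vector with $Pw\le\theta^2\mathbf 1$ can put weight of order $\theta$ on actions that lose to it by $\theta$. Removing that weight can change other payoffs by order $\theta$. Estimates of accuracy $r^2$ are thus enough to eliminate at radius $r$, and they cost about $r^{-4}$ duels per pair.

### 4.2. The Two Obstacles

#### 4.2.1. Efficient Computation

To show that the square root is unavoidable, we place a hard problem between the scales $\theta^2$ and $\theta$. Each vertex of a graph gets a main action and a shadow action. Auxiliary actions force the shadow to carry about a $\theta$ fraction of the main action's weight, or more. Each shadow loses by $\theta$ to the main actions of the neighboring vertices.

A shadow that is used must nearly tie with the winner. Under perturbations much smaller than $\theta$, the vertices with appreciable weight must therefore form an independent set. Conversely, the shadows change the payoffs of the main actions by only $\theta^2$, so a perturbation of that size turns a large independent set into an exact winner.

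An eliminator that cannot see changes of size $\theta^2$ must consequently solve the graph problem. Taking many copies provides nearly $K^2$ disjoint places in which the change could be hidden.

#### 4.2.2. Low Regret

Uniformly estimating all entries to accuracy $r^2$ can cost regret $K^2/r^4$. The rounding argument needs that accuracy only on average over pairs drawn from a plausible winner. Program (1) chooses the most uncertain distribution of duels whose optimistic regret is at most twice its uncertainty. We show that its value bounds the uncertainty of *every* plausible winner.

### 4.3. Related Work

The closest hardness result is due to Brill et al. (2016). They prove that it is hard to decide whether an action is a possible or necessary equilibrium action of an incompletely specified zero-sum game, even for tournaments. That result concerns the exact decision problem. The sample bound here requires a gap between perturbation sizes, and we determine the exponent of that gap. Hladík (2009) studies invariance of supports in interval bimatrix games. Encoding graph problems as constraints on equilibria of general-sum games goes back to Gilboa and Zemel (1989).

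On the statistical side, Maiti et al. (2023) give instance-dependent sample bounds for approximate equilibria. Lu and Kijima (2025) study the duels needed to decide whether every action is used. Hait et al. (2026) and Akash and Gajane (2026) discuss why standard elimination rules do not transfer to games. Ito et al. (2025) obtain support-dependent pseudo-regret bounds without eliminating actions, so our lower bounds do not apply to their method.

Computational-statistical gaps are often based on average-case assumptions such as planted clique (Berthet and Rigollet, 2013). Blanc et al. (2025) derive tradeoffs for PAC learning from worst-case hardness of NP. Our assumptions are also worst-case.

Two ingredients of the upper bound are borrowed. The trimming in Lemma 9 is the standard passage from approximate to well-supported equilibria (Chen et al., 2009; Daskalakis et al., 2009). Bounding regret by confidence widths through optimistic correlated play follows Xie et al. (2020) and Saha and Krishnamurthy (2022). Program (1) is also related in spirit to information-directed sampling (Russo and Van Roy, 2014).

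## 5. Analysis

### 5.1. Notation

Vectors are columns, inequalities are entrywise, and $e_i$ is the $i$th basis vector. For a vector $g$, put $P^g=P-g\mathbf 1^\top+\mathbf 1g^\top$. This matrix is skew-symmetric and $\|P^g-P\|\le2\|g\|_\infty$. If $w$ is a probability vector with $g^\top w=0$, then

$$P^gw=Pw-g. \tag{3}$$

We use two facts about algorithms with a finite budget. First, the probability of each transcript is a polynomial in the entries of $P$. Output probabilities and expected regret are therefore continuous in $P$.

Second, let $\mathrm{kl}$ be binary relative entropy and let $d(a,b)=\mathrm{kl}(\frac{1+a}2,\frac{1+b}2)$. For any event $\mathcal A$ determined by the run, the chain rule and data processing give

$$\sum_{i<j}\mathbb E_P[N_{ij}]\,d(P_{ij},R_{ij})\ \ge\ \mathrm{kl}\big(\Pr\nolimits_P(\mathcal A),\Pr\nolimits_R(\mathcal A)\big); \tag{4}$$

see Kaufmann et al. (2016, Lemma 1). For $|a|\le1/2$, both $d(0,a)$ and $d(a,0)$ are at most $a^2$.

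### 5.2. Facts about von Neumann Winners

We first describe the radius in terms of $P$ alone.

**Definition 6** *A probability vector $w$ is an* $\eta$-witness *for $k$ in $P$ if $Pw\le\eta\mathbf 1$ and $(Pw)_i\ge-\eta$ for all $i\in\operatorname{supp}(w)\cup\{k\}$.*

**Lemma 7** *If $r_k(P)<\eta$, then $k$ has an $\eta$-witness in $P$. If $k$ has an $\eta$-witness in $P$, then $r_k(P)\le4\eta$.*

**Proof** For the first claim, take $R$ within $\eta$ of $P$ that has a winner using $k$. That winner is an $\eta$-witness in $P$.

For the second, let $w$ be an $\eta$-witness and let $\tau\in(0,1)$. Then $w'=(1-\tau)w+\tau e_k$ is an $\eta'$-witness, where $\eta'=\eta+\tau$. Set $g_i=(Pw')_i$ on the support of $w'$ and $g_i=\eta'$ elsewhere. We have $\|g\|_\infty\le\eta'$ and $g^\top w'=0$. By (3), $w'$ is a winner of $R=P^g/(1+2\eta')$. This matrix lies in $\mathcal P_K$ and satisfies $\|R-P\|\le4\eta'$. Let $\tau\to0$. ∎

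The next lemma lets us work with degenerate matrices, although eliminators only have to be correct when the winner is unique.

**Lemma 8** *Let $w$ be a winner of $R\in\mathcal P_K$. Let $S\supseteq\operatorname{supp}(w)$ have odd size, with $(Rw)_i=0$ for all $i\in S$. Then $R$ is a limit of matrices in $\mathcal P_K$ that have a unique winner with support exactly $S$. If $|S|=1$, these matrices have a Condorcet winner.*

**Proof** Mix $w$ with the uniform distribution on $S$, giving the latter weight $\tau>0$, and call the result $w'$. Then $Rw'\le\tau\mathbf 1$, and $|(Rw')_i|\le\tau$ on $S$. Set $g_i=(Rw')_i$ on $S$ and $g_i=2\tau$ elsewhere. By (3), $R^gw'$ is zero on $S$ and strictly negative off $S$.

Let $H$ be the orthogonal complement of $w'$ in $\mathbb R^S$. Its dimension is even. Hence there is a skew-symmetric $Z$, supported on $S\times S$, that annihilates $w'$ and is invertible on $H$. The $S\times S$ block of $R'=R^g+\lambda Z$ maps $H$ into itself, and its determinant on $H$ is a nonzero polynomial in $\lambda$. For all but finitely many $\lambda$, the kernel of this block is therefore spanned by $w'$.

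The vector $w'$ is a winner of $R'$. Let $u$ be any winner. Then $u^\top R'w'=-w'^\top R'u\ge0$, which forces $u$ to be supported on $S$. It follows that $w'^\top R'u=0$, so $R'u$ vanishes on $S$. Thus $u=w'$.

Finally, divide $R'$ by $\max\{1,\|R'\|\}$ and let $\tau,\lambda\to0$. When $|S|=1$, strict negativity off $S$ is the Condorcet condition. ∎

### 5.3. Rounding the Linear Test

**Lemma 9** *Let $P\in\mathcal P_K$ and $0<\alpha<1$. Suppose that $|P_{ij}-Q_{ij}|\le C_{ij}\le\alpha$ for all $i,j$, and put $L=Q-C$ and $U=Q+C$. If a probability vector $w$ satisfies (2) and $w^\top Cw\le\alpha^2$, then $r_k(P)\le16\alpha$.*

**Proof** Let $g=Pw$. From (2),

$$g\le Lw+2Cw\le2Cw\le2\alpha\mathbf 1,\qquad g_k\ge(Uw)_k-2(Cw)_k\ge-2\alpha .$$

Since $w^\top g=0$, the negative and positive parts of $g$ satisfy

$$\sum_iw_ig_i^-=\sum_iw_ig_i^+\le2w^\top Cw\le2\alpha^2 .$$

The set $Y=\{i:g_i<-2\alpha\}$ thus has weight at most $\alpha$. Let $w'$ be $w$ conditioned on the complement of $Y$. Then $\|w'-w\|_1\le2\alpha$, so each coordinate of $Pw'$ is within $2\alpha$ of the corresponding coordinate of $g$. Hence $w'$ is a $4\alpha$-witness for $k$, and Lemma 7 applies. ∎

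### 5.4. Tying Elimination to Independent Sets

Let $G$ be a graph with vertex set $V$ of size $n$, and write $u\sim v$ for adjacency. Fix an integer $q\in[n]$, an even integer $m\ge2$, and $0<\theta\le1/4$. We construct a matrix with $K=4nm+2m+3$ actions, divided into two kinds.

The *ordinary actions* are:

- a referee $o$ and an idle action $\iota$;
- dummies $d_1,\dots,d_m$;
- a main action $x_{av}$ and a shadow $h_{av}$ for each $a\in[m]$ and $v\in V$.

The *tests* are an action $z$, targets $k_1,\dots,k_m$, and actions $p_{av}$ and $y_{av}$ for each $a\in[m]$ and $v\in V$.

In formulas involving a vector $w$, the name of an ordinary action also denotes its weight. Put

$$X_a=\sum_vx_{av},\qquad H_a=\sum_vh_{av},\qquad D=\sum_jd_j .$$

We define the rows of the tests by the linear forms

$$
\begin{aligned}
(Pw)_{k_a}&=-o-\iota-\sum_{b\ne a}(X_b+H_b),\\
(Pw)_{p_{av}}&=\theta x_{av}-h_{av}-o,\\
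(Pw)_{y_{av}}&=x_{av}-X_a/q-o,\\
(Pw)_z&=\tfrac12\Big(D+\sum_bH_b\Big)-\sum_bX_b-o .
\end{aligned}
$$

These forms involve only ordinary actions, so any two tests tie. We also set $P_{x_{au},h_{av}}=\theta$ whenever $u\sim v$. Skew-symmetry determines the transposed entries, and all remaining entries are zero. The result is a matrix $P\in\mathcal P_K$.

**Lemma 10** *If $G$ has no independent set of size $q$, then $r_{k_a}(P)\ge\theta/(8n^2)$ for every $a$.*

**Proof** By Lemma 7, it suffices to exclude an $\eta$-witness $w$ for $k_a$ with $0<\eta<\theta/(8n^2)$. Suppose one exists, and note that $\eta<1/32$.

The coordinate $(Pw)_o$ equals the total weight of the tests, so that weight is at most $\eta$. The condition $(Pw)_{k_a}\ge-\eta$ gives

$$o+\iota+\sum_{b\ne a}(X_b+H_b)\le\eta. \tag{5}$$

Hence $X_a+H_a+D\ge1-2\eta$. Row $z$ and (5) give $D+H_a\le2X_a+4\eta$. Together these imply

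$$X_a\ge(1-6\eta)/3>1/4. \tag{6}$$

Let $I=\{v:x_{av}>2\eta/\theta\}$ and take $v\in I$. Row $p_{av}$ and (5) give $h_{av}\ge\theta x_{av}-2\eta>0$. The shadow $h_{av}$ is therefore in the support of $w$. The tests contribute at most $\eta$ to its row, so

$$-\eta\le(Pw)_{h_{av}}\le-\theta\sum_{u\sim v}x_{au}+\eta .$$

No neighbor of $v$ can then lie in $I$. Thus $I$ is independent, and $|I|\le q-1$.

Row $y_{av}$ and (5) give $x_{av}\le X_a/q+2\eta$. Using this bound on $I$, and the definition of $I$ elsewhere, we obtain

$$X_a\le\frac{q-1}qX_a+\frac{2n\eta}\theta .$$

Hence $X_a\le2nq\eta/\theta<1/4$, contradicting (6). ∎

**Lemma 11** *Suppose that $G$ has an independent set of size $q$. For all $a,j\in[m]$ there is a matrix $R^{a,j}\in\mathcal P_K$ with the following properties.*

1. *It differs from $P$ only on pairs $\{x_{av},d_j\}$ with $v\in V$, and each changed entry goes from $0$ to $\pm\theta^2$.*
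2. *It is a limit of matrices with a unique winner whose support has size $2q+3$ and contains $k_a$.*

**Proof** Let $I$ be the independent set. Obtain $R=R^{a,j}$ from $P$ by setting $R_{d_j,x_{av}}=\theta^2=-R_{x_{av},d_j}$ for each $v\notin I$. Consider the unnormalized vector $w$ with

$$d_j=1,\qquad x_{av}=1/q\ \text{ and }\ h_{av}=\theta/q\quad(v\in I),$$

and all other weights zero. We check that $Rw\le0$.

Let $\nu_v\in[0,1]$ be the fraction of $I$ adjacent to $v$. It is zero for $v\in I$. Therefore

$$(Rw)_{h_{av}}=-\theta\nu_v\le0,\qquad (Rw)_{x_{av}}=\theta^2\nu_v-\theta^2\,\mathbb 1[v\notin I]\le0 .$$

Every other ordinary row is zero. This includes row $d_j$, because its changed entries meet only actions of weight zero.

Among the tests, row $k_a$ is zero, and row $k_b$ equals $-(1+\theta)$ for $b\ne a$. All $p$-rows are zero and all $y$-rows are nonpositive. Row $z$ equals $(1+\theta)/2-1<0$.

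After normalization, $w$ is thus a winner of $R$. Apply Lemma 8 with $S=\operatorname{supp}(w)\cup\{k_a,o\}$, which has size $2q+3$. ∎

**Proof of Theorem 4** We use the eliminator to decide whether $G$ has an independent set of size $q$. We may assume that $n$ exceeds a sufficiently large constant. Fix an integer $c>\max\{10/\gamma,2/\beta\}$ and set

$$m=2n^c,\qquad K=4nm+2m+3,\qquad r=1/\lceil K^\beta\rceil,\qquad\theta=9n^2r .$$

Then $n^c\le K\le9nm$ and $\theta\le9n^{2-c\beta}\le1/4$. Construct $P$ and run the eliminator, simulating its duels from $P$. Answer "no independent set" exactly when $\mathcal E$ contains all $m$ targets.

*Suppose there is no independent set of size $q$.* By Lemma 10, every target has radius at least $9r/8$ in $P$, and hence radius greater than $r$ in all sufficiently close matrices. We can approach $P$ in either of two ways.

- The vector $e_o$ is a winner of $P$. By Lemma 8 with $S=\{o\}$, $P$ is a limit of matrices with a Condorcet winner.
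- The vector $e_\iota$ is also a winner, and $Pe_\iota$ vanishes on all actions other than the targets. Their number, $4nm+m+3$, is odd. By Lemma 8, $P$ is a limit of matrices whose unique winner omits exactly the targets. Those close enough to $P$ are $r$-separated.

Progress on either class, together with continuity, shows that under $P$ all targets are discarded with probability at least $9/10$.

*Suppose there is an independent set of size $q$.* Let $T$ be the budget. The $m^2$ sets of pairs $\{\{x_{av},d_j\}:v\in V\}$, indexed by $(a,j)$, are disjoint. For some $(a,j)$, the expected number of duels in that set under $P$ is at most $T/m^2$.

By Lemma 11, safety and continuity, $k_a$ is discarded under $R^{a,j}$ with probability at most $1/10$. By (4) and Pinsker's inequality,

$$\Pr\nolimits_P(k_a\in\mathcal E)\le\frac1{10}+\sqrt{\frac{\theta^4T}{2m^2}} .$$

The assumed budget gives

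$$\frac{\theta^4T}{m^2}=O\!\left(\frac{n^8K^{2-\gamma}}{m^2}\right)=O(n^{10}K^{-\gamma})=O(n^{10-c\gamma})=o(1).$$

So all targets are discarded with probability at most $1/5$.

We have obtained a bounded-error algorithm for Independent Set, with $K=n^{O(1)}$. In case (a) it runs in polynomial time, so $\mathrm{NP}\subseteq\mathrm{BPP}$.

For (b), give the eliminator $s=2q+3$. The argument needs progress only for support size $1$ and safety only for support size $2q+3$. It therefore decides Independent Set in time $f'(q)n^{o(q)}$ for a computable $f'$. Chen et al. (2006) show that such a running time yields a $2^{o(N)}$-time algorithm for 3-SAT on $N$ variables. Their reduction applies equally to bounded-error algorithms, so randomized ETH fails. ∎

The construction also locates the approximation threshold of the ideal rule.

**Corollary 12** *Given a rational $P$, an action $k$ and $1/r$ in unary, one can distinguish $r_k(P)\ge r$ from $r_k(P)<r^2/289$ in polynomial time. For every fixed $\kappa\in(0,1)$, it is NP-hard to distinguish $r_k(P)\le r^{2-\kappa}$ from $r_k(P)\ge r$.*

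**Proof** For the first claim, test (2) with $Q=P$ and all $C_{ij}=\alpha^2$, where $\alpha=r/17$. If $r_k(P)<\alpha^2$, the system is feasible by Lemma 7. If it is feasible, then $r_k(P)<r$ by Lemma 9.

For the second, take $m=2$, $r=n^{-c}$ with an integer $c>4/\kappa$, and $\theta=9n^2r$. By Lemmas 10 and 11, the radius of $k_1$ exceeds $r$ if there is no independent set of size $q$. Otherwise it is at most $\theta^2=81n^4r^2$, which is at most $r^{2-\kappa}$ for large $n$. ∎

### 5.5. Unlimited Computation

**Proof of Theorem 5** (a) Let $\eta=r/9$. Play each pair $O(\ln(K/\delta)/\eta^2)$ times, so that $\|Q-P\|\le\eta$ with probability at least $1-\delta$. Keep $k$ exactly when it has an $\eta$-witness in $Q$. This can be decided by solving one linear program for each candidate support.

A winner of $P$ is an $\eta$-witness in $Q$ for every action it uses, which gives safety. An $\eta$-witness in $Q$ is a $2\eta$-witness in $P$. By Lemma 7, every retained action has radius at most $8\eta<r$, which gives progress. Under the sparsity promise, both arguments survive if only supports of size at most $s$ are enumerated.

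(b) Partition the actions into a single action $o$, a set $J$ of size $\lfloor K/2\rfloor$, and a remaining set $F$. Both sets have size at least $K/4$. Put $\theta=2r\le1/2$. For $j\in J$ and $k\in F$, set $P_{ok}=1$ and $P_{jk}=\theta$. Complete $P$ by skew-symmetry and zeros.

Let $w$ be an $\eta$-witness for $k\in F$. Row $o$ shows that $F$ has weight at most $\eta$. Row $k$ then gives $-\eta\le-\theta(1-\eta)$. By Lemma 7, $r_k(P)\ge\theta/(1+\theta)>r$. Lemma 8 with $S=\{o\}$, progress and continuity now give $\Pr_P(k\in\mathcal E)\ge1-\delta$.

Fix $j\in J$ and $k\in F$, and let $R$ be $P$ with the pair $\{j,k\}$ changed to a tie. Then $e_j$ is a winner of $R$, and $Re_j$ vanishes on $\{o,j,k\}$. Lemma 8, safety and continuity give $\Pr_R(k\in\mathcal E)\le\delta$. By (4),

$$\theta^2\,\mathbb E_P[N_{jk}]\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac12\ln(1/\delta).$$

Each duel between $J$ and $F$ adds $1/2$ to the regret against $o$, and no duel decreases it. The expected regret under $P$ is therefore at least

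$$\frac12\cdot\frac{K^2}{16}\cdot\frac{\ln(1/\delta)}{8r^2}=\frac{K^2\ln(1/\delta)}{256r^2}.$$

By continuity, the stated bound holds on a nearby matrix with a Condorcet winner. Regret never exceeds the number of duels. ∎

### 5.6. Low Regret Elimination

We first show that program (1) accounts for the uncertainty of every plausible winner.

**Lemma 13** *Let $Q$ be skew-symmetric, let $C$ be symmetric and nonnegative, and put $L=Q-C$ and $U=Q+C$. For every probability vector $w$ with $Lw\le0$, program (1) has a feasible point of value at least $\frac12w^\top Cw$. In particular, the program is always feasible.*

**Proof** Put $b=Cw\ge0$. Every square matrix $A$ has a probability vector $u$ with $Au\le(u^\top Au)\mathbf 1$, namely a symmetric equilibrium (Nash, 1951). Applying this to $A=U+b\mathbf 1^\top$ gives

$$Uu+b\le\Gamma\mathbf 1,\qquad\text{where }\Gamma=u^\top Cu+u^\top Cw\ge0. \tag{7}$$

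Only the existence of $u$ is needed. The algorithm does not compute it.

Let $\pi=\frac12uu^\top+\frac12uw^\top$. Then $\langle\pi,C\rangle=\Gamma/2$ and $\bar\pi=\frac34u+\frac14w$. Since $Uw=Lw+2b\le2b$,

$$U\bar\pi\le\tfrac34Uu+\tfrac12b\le\tfrac34(Uu+b)\le\Gamma\mathbf 1 .$$

Thus $\pi$ is feasible. Multiplying (7) by $w^\top$ and using $U^\top=-L$ gives

$$\Gamma\ge-u^\top Lw+w^\top Cw\ge w^\top Cw .$$

For the last claim, take $w$ to be a winner of $Q$. ∎

**Proof of Theorem 3** The budget and running time follow from the description of the algorithm. After Step 1, for $i\ne j$,

$$\sqrt{\Lambda/N_{ij}}\le B_{ij}\le\min\big\{\epsilon,\,2\sqrt{\Lambda/N_{ij}}\big\}.$$

Index the duels of Step 2 by $t=1,\dots,\tau$, where $\tau\le M$. Let $\pi_t$, $B^t$ and $C^t$ be the quantities used to choose duel $t$, and put $\mu_t=\langle\pi_t,B^t\rangle$. Consider the following events.

1. At all times after Step 1, $|P_{ij}-Q_{ij}|\le B_{ij}$ for all $i,j$.
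2. Every partial sum of $\mu_t-B^t_{i(t),j(t)}$ is at most $\sqrt{\Lambda M}$.
3. For each $k$, every partial sum of $\frac12(P_{k,i(t)}+P_{k,j(t)})-(P\bar\pi_t)_k$ is at most $\sqrt{\Lambda M}$.

Apply Hoeffding's inequality to the first event, with a union bound over pairs and sample counts. Apply the maximal Azuma–Hoeffding inequality to the other two, whose increments have conditional range at most $2$. The total failure probability is at most

$$\big(K^2(\Lambda/\epsilon^2+M)+K+1\big)e^{-\Lambda/2}\le\delta$$

when $c_0$ is large enough. Assume from now on that all three events hold.

*Termination.* Just before a given pair is played for the $\ell$th time in Step 2, its count is at least $\ell$. Summing $2\sqrt{\Lambda/\ell}$ for each pair and applying Cauchy–Schwarz gives

$$\sum_{t\le\tau}B^t_{i(t),j(t)}\le4\sqrt{\Lambda\tbinom K2M}\le3K\sqrt{\Lambda M}.$$

By the second event,

$$\sum_{t\le\tau}\mu_t\le4K\sqrt{\Lambda M}=M\epsilon^2. \tag{8}$$

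A duel is played only if $\langle\pi_t,C^t\rangle=\mu_t+\epsilon^2>2\epsilon^2$, so $\mu_t>\epsilon^2$. Hence $\tau<M$, and Step 2 ends with the value of (1) at most $2\epsilon^2$.

*Regret.* By the first event and the constraint in (1),

$$(P\bar\pi_t)_k\le2(\mu_t+\epsilon^2)\le4\mu_t .$$

By (8) and the third event, every prefix of Step 2 has regret at most $4M\epsilon^2+\sqrt{\Lambda M}=O(K^2\Lambda/\epsilon^2)$. Step 1 contributes at most its length, which has the same order.

*Progress.* At the end, all entries of $C$ are at most $2\epsilon$. By Lemma 13, every probability vector with $Lw\le0$ has $w^\top Cw\le4\epsilon^2$. Lemma 9 with $\alpha=2\epsilon$ shows that every retained action has radius at most $32\epsilon<r$.

*Safety.* We have $L_{ij}\le P_{ij}-\epsilon^2$ and $U_{ij}\ge P_{ij}$. For every probability vector $w$, it follows that

$$Pw\le\epsilon^2\mathbf 1\quad\Longrightarrow\quad(Pw)_k<0\ \text{ for all }k\in\mathcal E, \tag{9}$$

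since otherwise $w$ would satisfy (2). In particular, no winner uses an action of $\mathcal E$. ∎

We finish by placing the eliminator in the scheme of SPAR2. We use the known guarantee for sparring two copies of Exp3.P on $a$ actions for $T'$ rounds. With probability at least $1-\delta$, the regret against those actions is at most $c_1\sqrt{aT'\ln(a/\delta)}$, for an absolute constant $c_1$ (Dudík et al., 2015; Balsubramani et al., 2016).

**Corollary 14** *Given $r$, $\delta$ and a horizon $T$, a polynomial-time algorithm achieves on every $P\in\mathcal P_K$, with probability at least $1-2\delta$, regret*

$$O\Big(\sqrt{s_rT\ln(s_r/\delta)}+K^2\Lambda/r^2\Big),\qquad\text{where } s_r=|\{k:r_k(P)<r\}|.$$

**Proof** Run Algorithm 1. If the horizon ends first, Theorem 3 gives the bound. Otherwise let $T'$ be the number of remaining rounds and let $A=[K]\setminus\mathcal E$, so that $|A|\le s_r$.

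If $T'<c_1^2K\ln(K/\delta)/\epsilon^4$, spar on all $K$ actions. This adds regret $O(K\Lambda/\epsilon^2)$.

Otherwise, spar on $A$. The empirical distribution $x$ of the actions played in these rounds has $(Px)_i\le\epsilon^2$ for $i\in A$. It remains to control the regret against discarded actions. Let $w$ be a winner. By (9), $(Pw)_k<0$ on $\mathcal E$. Suppose that $(Px)_k\ge0$ for some $k\in\mathcal E$. Then some point $v$ on the segment from $w$ to $x$ has $\max_{k\in\mathcal E}(Pv)_k=0$. This point satisfies $Pv\le\epsilon^2\mathbf 1$, contradicting (9). The regret of these rounds is therefore attained in $A$, and the sparring guarantee applies. ∎

If the winner is unique with support size $s$, then $s_r=s$ for all sufficiently small $r$.

**Corollary 15** *Let $K\ge4$ and $r\le1/4$. Suppose an $(r,\delta)$-eliminator with budget $T$ has expected regret at most $\lambda\sqrt{KT}$ on every matrix with a Condorcet winner. Then $T=\Omega(K^3/(\lambda^2r^4))$, whatever its running time.*

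*Conversely, if $T\ge c_2K^3\Lambda/r^4$ for a suitable absolute constant $c_2$, the algorithm of Corollary 14 completes its elimination within the horizon and has regret $O(\sqrt{KT\Lambda})$ with probability at least $1-2\delta$.*

**Proof** The first claim is Theorem 5(b), rearranged. For the second, the budget in Theorem 3 is at most $T$, and $K^2\Lambda/r^2=O(\sqrt{KT\Lambda})$. ∎

## 6. Conclusion

Balsubramani et al. (2016) identified two obstacles to elimination: checking the confidence region efficiently, and shrinking it with low regret. With neither constraint, the worst-case time to eliminate at radius $r$ scales as $r^{-2}$. Requiring regret $\tilde O(\sqrt{KT})$ raises this to $r^{-4}$. So does requiring polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The two penalties do not compound, since one algorithm meets both constraints with exponent four.

These exponents refer to the radius of individual actions. Our hard instances contain near-ties among the good actions, so their support as a whole is far less stable. We do not claim that the bounds of Balsubramani et al. are tight in their own parameters, which measure that stronger form of stability. It remains open which natural classes of preference matrices admit polynomial-time elimination at the rate $r^{-2}$.
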